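# On the Degree of Non-determinism of Boolean and Parametric Modal Transition Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameters of a parametric modal transition system can always be removed without changing its implementations, but the known translation adds non-determinism. We ask when this can be avoided. The *degree* of a system is the largest number of transitions leaving one state under one action. Firstly, for every fixed $k\ge 2$, we show it is undecidable whether a system of degree at most $k$ with a single parameter has the same implementations as some finite parameter-free system of degree at most $k$. When such a system exists, its size has no computable bound. Secondly, the least degree needed to describe the implementations of a given Boolean modal transition system is not computable, whether or not parameters may be used. Finally, we show that removing parameters within a given degree is decidable if the given or the desired system is deterministic, or if systems are compared by modal refinement.

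## 1 Introduction

In stepwise design, a specification is compared with its refinements many times. It therefore pays to write it in a form that makes the comparisons cheap.

*Modal transition systems* (MTS) of Larsen and Thomsen [LT88] specify labelled transition systems by marking transitions as required or allowed. *Boolean* MTS (BMTS) constrain the outgoing transitions of each state by an arbitrary propositional formula. In *parametric* MTS (PMTS), these formulae may also mention parameters, whose values are fixed for the whole implementation [BKL+11]. Specifications are compared either syntactically, by *modal refinement*, or by inclusion of their sets of implementations, called *thorough refinement*.

Křetínský and Sickert [KS13] studied both refinements on BMTS and PMTS, and non-determinism recurs throughout their results. In their experiments it affects the running time more than the number of parameters does. They also give two ways of removing parameters. The *de-parameterization* preserves the implementations but adds non-determinism. The *parameter-free hull* adds no non-determinism but may add implementations. This suggests a question that, to our knowledge, has not been raised:

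> Can one tell whether the parameters of a specification can be removed exactly and without adding non-determinism? More generally, can one compute how much non-determinism a specification needs?

**Our contribution.** We measure non-determinism by the *degree*, the largest number of equally labelled transitions leaving a state. Finite systems of degree at most $k$ are called $k$-BMTS and $k$-PMTS. Our results are as follows.

- For every fixed $k\ge2$, it is undecidable whether a $k$-PMTS with one parameter is thoroughly equivalent to a $k$-BMTS. The size of the smallest such $k$-BMTS has no computable bound. In contrast, the de-parameterization of such a PMTS with $n$ states has $2n+1$ states and exceeds degree $k$ at most in its initial state.
- For every fixed $k\ge 2$, it is undecidable whether a $(k+1)$-BMTS is thoroughly equivalent to a $k$-BMTS, and likewise to a $k$-PMTS.
- The threshold is exact. The problems are decidable for $k=1$, and the least degree of a BMTS thoroughly equivalent to a given deterministic PMTS is computable. Under modal equivalence the least degree is computable for all PMTS.

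**Related work.** Deterministic MTS and the deterministic hull are studied in [BKLS09]. The hull is extended to BMTS and PMTS in [KS13]; see also [BKL+15]. Our test for $k=1$ applies this construction, and Example 2.5 shows that it has no analogue for larger $k$. For finite word automata, limited non-determinism affects only size [GKW90], whereas here each degree adds expressive power.

Technically, the closest work is by Barceló, Figueira and Morvan [BFM23]. They show that for $k\ge2$ it is undecidable whether an automatic graph has a regular $k$-colouring, and whether two automatic relations can be separated by a union of $k$ products of regular languages. Definability by such a union remains decidable. Our clause systems are a variant of their colouring problem. In our setting even definability is undecidable, because one state of degree two can turn it into a separation problem.

Using two observers with incomparable information to obtain undecidability is an idea from [PR79, PR90]. The work here lies in forcing *every* equivalent system of degree two to contain such observers. Our minimization under modal equivalence adapts the method of [BG03] for simulation.

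**Outline of the paper.** Section 2 gives the definitions. Sections 3 and 4 treat the decidable cases. Section 5 proves the undecidability results, and Section 6 concludes. The more technical proofs are in the Appendix.

## 2 Parametric Modal Transition Systems and Their Degree

We use the definitions of [KS13], over a finite alphabet $\Sigma$.

**Definition 2.1.** A *PMTS* is a tuple $(S,T,P,\Phi)$ with states $S$, transitions $T\subseteq S\times\Sigma\times S$ and a finite set $P$ of parameters. Write $T(s)=\{(e,q)\mid (s,e,q)\in T\}$. The *obligation* $\Phi(s)$ is a Boolean formula over $T(s)\cup P$.

A *BMTS* is a PMTS with $P=\emptyset$. In a BMTS, $\mathrm{Tran}(s)$ is the family of *admissible sets*, that is, subsets of $T(s)$ satisfying $\Phi(s)$. An *implementation* is a state of a finitely branching labelled transition system, viewed as a BMTS with $\mathrm{Tran}(i)=\{T(i)\}$ in every state.

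We identify a state with the system reachable from it. BMTS and PMTS are finite unless we say otherwise. A valuation $\nu\subseteq P$ turns a PMTS $s$ into a BMTS $s^\nu$, called an *instance* of $s$. Obligations are arbitrary formulae, so we specify them by listing the admissible sets. The successors of an implementation are its *children*, and $\mathbf 0$ is the implementation without transitions.

**Definition 2.2 (Refinements).** For sets $M,N$ of action–state pairs, write $M\preceq N$ if

- every $(e,q)\in M$ has some $(e,q')\in N$ with $q\le_m q'$, and
- every $(e,q')\in N$ has some $(e,q)\in M$ with $q\le_m q'$.

On BMTS, *modal refinement* $\le_m$ is the greatest relation such that, whenever $s\le_m t$, every $M\in\mathrm{Tran}(s)$ has an $N\in \mathrm{Tran}(t)$ with $M\preceq N$. On PMTS, $s\le_m t$ means that every instance of $s$ modally refines some instance of $t$.

The *semantics* $[\![s]\!]$ is the class of implementations $i\le_m s$. *Thorough refinement* $s\le_t t$ means $[\![s]\!]\subseteq[\![t]\!]$. The induced equivalences are $\equiv_m$ and $\equiv_t$.

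Let $(L_q)$ be classes of implementations indexed by the states of a BMTS. An implementation $i$ *matches* $M$ with respect to $(L_q)$ if every transition $i\xrightarrow{e}j$ has some $(e,q)\in M$ with $j\in L_q$, and every $(e,q)\in M$ has such a transition. By default $L_q=[\![q]\!]$. The definitions give three facts, the first two also for infinite BMTS.

- **(F1)** $i\in[\![q]\!]$ iff $i$ matches some $M\in\mathrm{Tran}(q)$.
- **(F2)** If, for all $q$, every $i\in L_q$ matches some $M\in \mathrm{Tran}(q)$ with respect to $(L_q)$, then $L_q\subseteq[\![q]\!]$ for all $q$.
- **(F3)** $[\![s]\!]=\bigcup_\nu[\![s^\nu]\!]$ for every PMTS $s$.

We need two results of [KS13]. Thorough refinement between PMTS is decidable. Moreover, every PMTS is thoroughly equivalent to a BMTS, its de-parameterization: take disjoint copies of all instances and a fresh initial state having the admissible sets of all $s^\nu$.

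**Definition 2.3 (Degree).** The *degree* $\deg(s)$ is the largest number of $e$-successors of a state reachable from $s$, over all $e\in\Sigma$. A *$k$-PMTS* or *$k$-BMTS* is one of degree at most $k$. For $k=1$ it is called *deterministic*.

**Example 2.4.** Let $s$ require an $a$-transition to a state that performs exactly $b$ if the parameter $p$ is true, exactly $c$ if it is false, and then stops. This deterministic PMTS has, up to bisimilarity, the implementations $a.b.\mathbf 0$ and $a.c.\mathbf 0$. A deterministic BMTS with these two implementations also has $a.b.\mathbf 0+a.c.\mathbf 0$. So removing $p$ necessarily raises the degree.

**Example 2.5.** Let $i=a.b_0.\mathbf 0+\dots+a.b_k.\mathbf 0$. If $i$ matches an admissible set in an instance of a $k$-PMTS, then so does an implementation keeping at most $k$ of its children. Hence no $k$-PMTS is thoroughly equivalent to $i$, and the hierarchy of degrees is strict.

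Now let $r$ be the deterministic BMTS that performs exactly one of $b_0,\dots,b_k$ and stops. Let $t_c$ have the single admissible set $\{(a,b_c.\mathbf 0),(a,r)\}$. Each $t_c$ has degree two, and $\bigcap_c[\![t_c]\!]=[\![i]\!]$. So for $k\ge2$ there is no $\le_t$-least $k$-BMTS or $k$-PMTS above $i$. In other words, there is no hull of degree $k$.

Parameters provide finite unions at no cost in degree (Appendix A).

**Lemma 2.6.** For $k$-BMTS $s_1,\dots,s_m$ with $m\ge1$, there is a $k$-PMTS whose instances are, up to $\equiv_m$, exactly $s_1,\dots,s_m$.

## 3 The Degree under Modal Equivalence

Under modal equivalence it suffices to delete what is redundant.

**Definition 3.1 (Core).** In a BMTS, fix a representative of each $\equiv_m$-class. For a set $M$, let $M^\circ$ keep, for each action $e$, the $\le_m$-minimal and the $\le_m$-maximal $e$-targets of $M$, replaced by their representatives.

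The *core* has the representatives as states. The admissible sets of $q$ are the sets $M^\circ$ with $M$ $\preceq$-maximal in $\mathrm{Tran}(q)$. The transitions are those occurring in these sets. We write $s^\circ$ for the representative of $s$, taken in the core.

**Lemma 3.2.** For every BMTS $s$ we have $s^\circ\equiv_m s$, and $\deg(s^\circ)\le\deg(t)$ for every BMTS $t\equiv_m s$.

The proof is in Appendix A.

**Theorem 3.3.** Let $s$ be a PMTS, and let $d$ be the largest degree of the core of a $\le_m$-maximal instance of $s$.

1. The least degree of a PMTS modally equivalent to $s$ is $d$. In particular, it is computable.
2. The PMTS $s$ is modally equivalent to a BMTS iff it has a $\le_m$-greatest instance. It is then modally equivalent to a BMTS of degree $d$.

*Proof.* Two PMTS are modally equivalent iff they have the same maximal instances up to $\equiv_m$. So Lemma 3.2 gives the lower bound $d$. Lemma 2.6, applied to the cores of the maximal instances, attains it. The second claim follows because a BMTS has only one instance. ∎

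## 4 Thorough Equivalence and Deterministic Systems

Under thorough equivalence, the problems are decidable when either side is deterministic. Both proofs are in Appendix B.

**Proposition 4.1.** It is decidable whether a given PMTS is thoroughly equivalent to a deterministic BMTS, and whether it is thoroughly equivalent to a deterministic PMTS.

**Proposition 4.2.** Given a deterministic PMTS, one can compute a thoroughly equivalent BMTS of least degree.

For the second result, we show that non-determinism is needed only in the initial state. Its successors can be taken to be intersections of the successors in the instances, as in the set basis problem [Sto75].

## 5 Thorough Equivalence from Degree Two Onwards

**Theorem 5.1.** Let $k\ge2$. Over an alphabet of $k+6$ actions, each of the following problems is complete for the recursively enumerable (r.e.) sets, and hence undecidable.

1. Is a given $k$-PMTS with one parameter thoroughly equivalent to some $k$-BMTS?
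2. Is a given $(k+1)$-BMTS thoroughly equivalent to some $k$-BMTS?
3. Is a given $(k+1)$-BMTS thoroughly equivalent to some $k$-PMTS?

The idea is that a state of degree two can pass on only one bit about the actions it sees enabled. We force an equivalent 2-BMTS to contain two observers, each spending this bit on its own binary word. At the end of its word, each observer can accept only one of two kinds of test. Together they must accept all tests from a regular family, so their choices solve an infinite system of clauses.

### 5.1 Clause Systems

**Definition 5.2.** A *clause system* consists of four sets $C_{cd}$, for $c,d\in\{0,1\}$. Each is a set of pairs of binary words of equal length, given by a finite automaton over $\{0,1\}^2$. A *solution* is a pair $f,g:\{0,1\}^*\to\{0,1\}$ such that
$$f(u)=c\ \text{ or }\ g(v)=d\qquad\text{for all $c,d$ and all }(u,v)\in C_{cd}.$$
It is *regular* if $f^{-1}(1)$ and $g^{-1}(1)$ are regular languages.

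**Lemma 5.3.** The existence of a regular solution is r.e.-complete.

The proof, in Appendix C.1, encodes inductive invariants of Turing machines.

### 5.2 Construction for Degree Two

Fix a clause system and let $\Sigma=\{a,x,y,z,b_1,b_2,b_3,b_4\}$.

**Letters and runs.** The actions $x,y,z$ are *flags*. The *letter* $\ell(i)\in\Lambda=\{0,1\}^3$ records which flags are enabled in $i$. For $w\in\Lambda^*$, the three projections are $x(w),y(w),z(w)$. A binary word is *odd* or *even* according to its number of ones.

An implementation is *inner* if it has an $a$-transition, and *final* otherwise. Let $\mathit{Fin}$ be the class of final implementations. A *run* of $i$ is a maximal path of $a$-transitions from $i$. Let $W$ be the class of implementations in which no inner state on any run has a transition under $b_1,\dots,b_4$.

Let $\top$ be the state with a loop under every action and obligation true. In the systems below, flag transitions lead to $\top$. We write $\langle\lambda\rangle$ for the set of flag transitions corresponding to the letter $\lambda$.

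**Tests.** For $c\in\{0,1,2\}$, let $O_c$ be the class of implementations enabling exactly $c$ of the actions $x,y$. Both $O_c$ and its complement are defined by states all of whose transitions lead to $\top$.

For $c,d\in\{0,1,2\}$, let $E_{cd}$ consist of the final implementations in which

- $b_1,\dots,b_4$ are all enabled,
- all $b_1$- and $b_2$-children lie in $O_c$, and
- all $b_3$- and $b_4$-children lie in $O_d$.

These classes are pairwise disjoint. Put $E[\Gamma,\Gamma']=\bigcup_{c\in\Gamma,d\in\Gamma'}E_{cd}$.

The *end classes* are $\mathit{Fin}$, the classes $\mathit{Fin}\setminus E_{cd}$, and the classes $E[\Gamma,\Gamma']$ with $|\Gamma|=|\Gamma'|=2$. Each is the semantics of a 2-BMTS whose initial state has no $a$-transition:

- For $\mathit{Fin}$, send all other actions to $\top$ and admit every set.
- For $E[\Gamma,\Gamma']$, admit $\{(b_1,O_c),(b_2,O_c),(b_3,O_d),(b_4,O_d)\}$ together with any flags, for $c\in\Gamma$ and $d\in\Gamma'$.
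- For $\mathit{Fin}\setminus E_{cd}$, let $b_1,b_2$ lead to $O_c$ and its complement, and $b_3,b_4$ to $O_d$ and its complement. Each final implementation matches exactly one set of transitions. Admit the sets not describing $E_{cd}$.

**Definition 5.4 (Scanner).** A *scanner* consists of a map $\xi:\Lambda\to\{0,1\}$ and, for each binary word $u$, a set $G(u)\subseteq\Lambda$ of *alarms* and an end class $F(u)$. We require $F(u)=\mathit{Fin}$ for odd $u$. The scanner is *regular* if $(G(u),F(u))$ is determined by the state that some deterministic finite automaton reaches on $u$.

For a run $i_0i_1\dots$, put $u_n=\xi(\ell(i_0))\cdots\xi(\ell(i_{n-1}))$. The run is *caught* if

- it is infinite, or
- $\ell(i_n)\in G(u_n)$ for some inner $i_n$, or
- it ends in a state $i_n\in F(u_n)$.

The *class* of the scanner consists of the $i\in W$ that have a caught run.

To say that some child has a property, a BMTS normally spends one successor on accepting the remaining children. The parity requirement avoids this, because the two successors that record the next bit already cover $W$ together. This gives the following lemma (Appendix C.2).

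**Lemma 5.5.** The class of a scanner is the semantics of a possibly infinite BMTS of degree at most two. For a regular scanner, this BMTS is finite and computable from the automaton.

**Encoding clauses.** For $(u,v)\in C_{cd}$, the *clause word* $w(c,d,u,v)$ is obtained by writing every letter of
$$(0,0,c)\,(0,0,d)\,(u_1,0,u_1)\,(0,v_1,v_1)\cdots(u_n,0,u_n)\,(0,v_n,v_n)$$
twice. All three projections are even. The $x$-projection depends only on $u$, and the $y$-projection only on $v$. We denote them by $\hat u$ and $\check v$. The $z$-projection determines $c,d,u,v$.

A *clause run* is a finite run whose inner states spell some $w(c,d,u,v)$ and whose last state lies in the corresponding $E_{cd}$.

Call $(f,g)$ *winning* if $f(\hat u)=c$ or $g(\check v)=d$ whenever $(u,v)\in C_{cd}$. The maps $u\mapsto\hat u$ and $v\mapsto \check v$ are injective, and they preserve regularity under images and preimages. So a winning pair exists iff a solution exists, and the same holds for regular ones.

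**Four scanners.** For arbitrary $f,g:\{0,1\}^*\to\{0,1\}$, we define three classes by scanners without alarms.

| class | $\xi$ | $F(u)$ for even $u$ |
|---|---|---|
| $X_f$ | $x$-bit | $E[\{f(u),2\},\{0,1\}]$ |
| $Y_g$ | $y$-bit | $E[\{0,1\},\{g(u),2\}]$ |
| $\mathit{Mask}$ | constant $0$ | $E[\{0,1\},\{0,1\}]$ |

The fourth class, $\mathit{Ref}$, acts as a referee. The letter at position $m\ge0$ of a clause word is either $(0,0,0)$ or $\kappa_m$, where
$$\kappa_m=\begin{cases}(0,0,1)&\text{if }m<4,\\ (1,0,1)&\text{if }m\ge4\text{ and }m\bmod 4<2,\\ (0,1,1)&\text{otherwise.}\end{cases}$$
The scanner for $\mathit{Ref}$ reads the $z$-bit and has alarms $G(r)=\Lambda\setminus\{(0,0,0),\kappa_{|r|}\}$. It has $F(r)=\mathit{Fin}\setminus E_{cd}$ if $r$ is the $z$-projection of a clause word $w(c,d,u,v)$, and $F(r)=\mathit{Fin}$ otherwise.

This scanner is regular. A word raising no alarm is determined by its $z$-projection, so the runs it does not catch are exactly the clause runs. We obtain:

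- **(a)** $X_f\setminus \mathit{Mask}$ and $Y_g\setminus\mathit{Mask}$ do not depend on $f,g$. Indeed, $f$ and $g$ matter only for runs ending in $E[\{0,1\},\{0,1\}]$.
- **(b)** $\mathit{Ref}\cup\mathit{Mask}=W$, since the scanner for $\mathit{Mask}$ catches every clause run.
- **(c)** If $(f,g)$ is winning, then $\mathit{Ref}\cup X_f\cup Y_g=W$, since every clause run is caught by the scanner for $X_f$ or the one for $Y_g$.

**The specification.** For $K\subseteq W$, let $\lambda\Box K$ be the class of inner $i\in W$ with letter $\lambda$ and all $a$-children in $K$. Define $\lambda\Diamond K$ likewise, with at least one $a$-child in $K$. Fix three distinct letters $\lambda_1,\lambda_2,\lambda_3$, write $0$ for the constant function, and put
$$
\begin{aligned}
B_{f,g}&=\lambda_1\Box X_f\ \cup\ \lambda_2\Box Y_g\ \cup\ \lambda_3\Box(X_f\cup Y_g),\\
Q&=\lambda_1\Diamond\mathit{Mask}\ \cup\ \lambda_2\Diamond\mathit{Mask}\ \cup\ \lambda_3\Diamond\mathit{Ref},\\
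Q'&=Q\ \cup\ \lambda_3\Box W,\\
A&=Q'\cup B_{0,0},\\
L&=\lambda_1\Box Q\ \cup\ \lambda_2\Box A .
\end{aligned}
$$

**Lemma 5.6.** From the clause system one can compute a 3-BMTS and a 2-PMTS with one parameter, both with semantics $L$.

If the clause system has a solution, then $L$ is the semantics of a possibly infinite BMTS of degree at most two. If it has a regular solution, this BMTS can be taken finite.

*Proof.* Suppose $K=[\![q_1]\!]\cup\dots\cup[\![q_m]\!]\subseteq W$. We obtain $\lambda\Box K$ by admitting $\langle\lambda\rangle\cup N$ for all non-empty $N\subseteq\{(a,q_1),\dots,(a,q_m)\}$. If $K=W$, admitting only those $N$ that contain $(a,q_1)$ gives $\lambda\Diamond[\![q_1]\!]$.

So $B_{f,g}$ is defined by a state with the two $a$-successors $X_f$ and $Y_g$. By (b), each of $Q$ and $Q'$ is defined by a state with the two $a$-successors $\mathit{Mask}$ and $\mathit{Ref}$. The 3-BMTS has an initial state with $a$-successors $Q$, $Q'$ and $B_{0,0}$.

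For the PMTS, merge the states for $Q$ and $Q'$ into one state $q$, which defines $Q$ when $p$ is false and $Q'$ when $p$ is true. The initial state has $a$-successors $q$ and $B_{0,0}$. It defines $\lambda_1\Box Q$ when $p$ is false and $\lambda_2\Box A$ when $p$ is true. By (F3), its semantics is $L$.

Finally, let $(f,g)$ be winning. By (a), $Q'\cup B_{f,g}$ does not depend on $f,g$, so it equals $A$. By (c),
$$\lambda_3\Box W\subseteq\lambda_3\Diamond\mathit{Ref}\ \cup\ \lambda_3\Box(X_f\cup Y_g).$$
Hence $A=Q\cup B_{f,g}$, and the initial state needs only the $a$-successors $Q$ and $B_{f,g}$. If $f$ and $g$ are regular, the system is finite. ∎

### 5.3 Extracting a Solution

We now prove the converse, assuming nothing about the shape of the equivalent system.

An *$e$-context* $\gamma$ is a finite set of pairs $(e',j)$, where $e'\neq e$ and $j$ is an implementation. Let $\gamma[i]$ be a fresh state with these transitions and one $e$-transition to $i$. We call $\{i\mid\gamma[i]\in[\![q]\!]\}$ an *$e$-residual* of the state $q$.

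**Lemma 5.7.** Let $q$ be a state of a possibly infinite BMTS, with at most two $e$-successors. If two $e$-residuals of $q$ are incomparable under inclusion, then they are the semantics of the two $e$-successors, and their union contains every $e$-residual of $q$. In particular, no three $e$-residuals are pairwise incomparable.

*Proof.* The implementation $\gamma[i]$ matches $M$ iff $\gamma$ matches the part of $M$ not labelled by $e$, the set $M$ has an $e$-target, and $i$ implements all its $e$-targets.

Let $U_1,U_2$ be the semantics of the $e$-successors, with $\emptyset$ for a missing one. By (F1), every residual is one of $\emptyset$, $U_1\cap U_2$, $U_1$, $U_2$ and $U_1\cup U_2$. Only $U_1$ and $U_2$ can be incomparable. ∎

Let $\lambda\cdot i$ be a fresh state with one $a$-transition to $i$ and a transition to $\mathbf 0$ for each flag set in $\lambda$. Extend this to words by $\lambda w\cdot i=\lambda\cdot(w\cdot i)$, and put $w^{-1}K=\{i\mid w\cdot i\in K\}$. Then $\lambda^{-1}[\![q]\!]$ is an $a$-residual of $q$.

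**Lemma 5.8.** If $L=[\![t]\!]$ for a possibly infinite BMTS $t$ of degree at most two, then the clause system has a solution. If $t$ is finite, it has a regular solution.

*Proof.* **Step 1: some $a$-successor $q$ of $t$ satisfies**
$$A\setminus Q\ \subseteq\ [\![q]\!]\ \subseteq\ A. \tag{1}$$

Let $(\lambda,K)$ be $(\lambda_1,Q)$ or $(\lambda_2,A)$, and let $i\in K$. Then $\lambda\cdot i$ matches some $M\in\mathrm{Tran}(t)$. Take $(a,q)\in M$, so that $i\in[\![q]\!]$. Adding any $j\in[\![q]\!]$ as a further $a$-child preserves the match, so $j\in K$ by the definition of $L$. Thus every $i\in K$ implements an $a$-successor of $t$ whose semantics is contained in $K$.

The class $Q$ contains $\lambda_1\cdot j$ for $j\in E_{00}$, so one $a$-successor has its semantics inside $Q$. The class $A\setminus Q$ contains $\lambda_1\cdot j$ for $j\in E_{20}$, so it is non-empty too. All its members must use the other successor, which therefore satisfies (1).

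**Step 2: the two observers.** Put $X=\lambda_1^{-1}[\![q]\!]$ and $Y=\lambda_2^{-1}[\![q]\!]$. Let $w\in\Lambda^*$, and let $j$ be final and outside $E[\{0,1\},\{0,1\}]$. Then $w\cdot j\notin\mathit{Mask}$, so neither $\lambda_1w\cdot j$ nor $\lambda_2w\cdot j$ lies in $Q'$. By (1), each of them lies in $[\![q]\!]$ iff it lies in $B_{0,0}$. For all such $w$ and $j$ we get
$$
\begin{aligned}
w\cdot j\in X&\iff x(w)\text{ is odd or }j\in E_{20}\cup E_{21},\\
w\cdot j\in Y&\iff y(w)\text{ is odd or }j\in E_{02}\cup E_{12}.
\end{aligned}\tag{2}
$$
In particular, $(1,0,0)\cdot\mathbf 0\in X\setminus Y$ and $(0,1,0)\cdot\mathbf 0\in Y\setminus X$. By Lemma 5.7, $X$ and $Y$ are semantics of states of $t$, and $\lambda_3^{-1}[\![q]\!]\subseteq X\cup Y$.

If $i\in W\setminus\mathit{Ref}$, then $\lambda_3\cdot i\in A\setminus Q$. So (1) gives
$$W\setminus\mathit{Ref}\ \subseteq\ X\cup Y. \tag{3}$$

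**Step 3: each observer remembers only its own bits.** We claim that for each binary word $u$, the class $w^{-1}X$ is the same for all $w$ with $x(w)=u$, and that it is the semantics of a state of $t$. We denote this class by $K_u$.

The claim holds for the empty word by Step 2. Assume it for $u$, and let $\lambda,\lambda'$ be letters with different $x$-bits. By (2), one of $\lambda^{-1}K_u$ and $\lambda'^{-1}K_u$ contains $\mathbf 0$ but not $(1,0,0)\cdot\mathbf 0$. The other contains $(1,0,0)\cdot\mathbf 0$ but not $\mathbf 0$. By Lemma 5.7, they are the semantics of the two $a$-successors of the state defining $K_u$. Fixing $\lambda'$ and varying $\lambda$ shows that $\lambda^{-1}K_u$ depends only on the $x$-bit of $\lambda$. This proves the claim.

Note that $K_{u\beta}=(\beta,0,0)^{-1}K_u$. If $t$ is finite, the classes $K_u$ are therefore the states of a deterministic finite automaton reading $u$.

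**Step 4: each observer has to choose.** This is a fooling-set argument. Fix $o_c\in O_c$ for $c=0,1,2$. Let $\tau(c_1,c_2,c_3,c_4)$ have exactly four transitions, the one under $b_n$ leading to $o_{c_n}$. Say that $K_u$ *offers* $c$ if it contains $\tau(c,c,d,d)$ for some $d\in\{0,1\}$.

Let $u$ be even. By (2), $K_u$ offers $2$ and contains no $\tau(c',c,d,d)$ with $c'\ne c$. For each offered $c$, delete the $b_1$-transition from a witness $\tau(c,c,d,d)$. The resulting context has a $b_1$-residual that contains $o_c$ and no other $o_{c'}$. By Lemma 5.7, at most two values are offered. So $K_u$ does not offer both $0$ and $1$.

For all $u$, define $f(u)=1$ iff $K_u$ offers $1$. Then, for $c,d\in\{0,1\}$ and even $x(w)$,
$$w\cdot\tau(c,c,d,d)\in X\ \Longrightarrow\ f(x(w))=c .$$
Repeating Steps 3 and 4 with $Y,y,b_3$ in place of $X,x,b_1$ yields a function $g$ such that, for even $y(w)$,
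$$w\cdot\tau(c,c,d,d)\in Y\ \Longrightarrow\ g(y(w))=d .$$
If $t$ is finite, both functions are regular.

Finally, let $(u,v)\in C_{cd}$. The only run of $w(c,d,u,v)\cdot\tau(c,c,d,d)$ is a clause run, so this implementation lies in $X\cup Y$ by (3). Hence $f(\hat u)=c$ or $g(\check v)=d$. The pair $(f,g)$ is winning. ∎

### 5.4 Parametric Targets and Higher Degrees

Two transformations, verified in Appendices C.3 and C.4, give the remaining cases. The first makes parameters useless in the target system.

**Lemma 5.9.** Let $s$ be a BMTS that has an implementation, and all of whose implementations have a transition. Let $s'$ be a fresh state with transitions $(a,s)$ and $(a,\mathbf 0)$, both required. Then $s'$ is thoroughly equivalent to a 2-PMTS iff $s$ is thoroughly equivalent to a 2-BMTS.

The second uses up one successor everywhere. Take a new action $\#$ and let $h=\#.\mathbf 0$. For a PMTS or an implementation $s$ over $\Sigma$, obtain $s^+$ by adding a required transition $(e,h)$ to every original state, for every $e\in\Sigma$. This raises the degree by one and keeps the parameters.

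**Lemma 5.10.** Let $k\ge1$. A PMTS $s$ is thoroughly equivalent to a $k$-BMTS iff $s^+$ is thoroughly equivalent to a $(k+1)$-BMTS. The same holds with $k$-PMTS and $(k+1)$-PMTS as targets.

*Proof of Theorem 5.1.* All three problems are r.e., since we can enumerate candidates and decide thorough equivalence.

By Lemmas 5.6 and 5.8, $L$ is the semantics of a 2-BMTS iff the clause system has a regular solution. Together with Lemma 5.3 and the two systems computed in Lemma 5.6, this gives hardness of problems 1 and 2 for $k=2$. Applying Lemma 5.9 to the 3-BMTS gives hardness of problem 3. For larger $k$, apply Lemma 5.10 $k-2$ times, each time adding one action to the original eight. ∎

**Corollary 5.11.**

1. The least degree of a BMTS thoroughly equivalent to a given BMTS is not computable. Neither is the least degree of such a PMTS.
2. Let $k\ge2$. Consider the $k$-PMTS with one parameter that are thoroughly equivalent to some $k$-BMTS. No computable function of their size bounds the number of states of the smallest such $k$-BMTS.

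*Proof.* The first claim is immediate. For the second, there are only finitely many BMTS with a given number of states, up to renaming and equivalence of obligations. A computable bound would therefore decide problem 1. ∎

**Example 5.12.** Removing one parameter within degree two may be possible only with infinitely many states. Take the clause system (4) of Appendix C.1 with $I=(01)^*$ and $J=(01)^*(0^+\cup1^+)$, and let $\mathit{Step}$ swap two adjacent bits.

Every word can be sorted by such swaps into $I$ or $J$. So in any solution, $f^{-1}(1)$ is the non-regular set of words with equally many zeros and ones. This $f$, together with $g=f$, is indeed a solution. By Lemmas 5.6 and 5.8, the corresponding 2-PMTS is thoroughly equivalent to an infinite BMTS of degree two, but to no finite one.

## 6 Conclusions

We have shown that, from degree two onwards, one cannot decide whether the non-determinism added by de-parameterization is necessary. The table summarizes when the existence of an equivalent system of degree at most $k$ can be decided.

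| given | desired | $\equiv_m$ | $\equiv_t$, $k=1$ | $\equiv_t$, $k\ge2$ |
|---|---|---|---|---|
| deterministic PMTS | $k$-BMTS | decidable | decidable | decidable |
| $k$-PMTS | $k$-BMTS | decidable | decidable | r.e.-complete |
| $(k+1)$-BMTS | $k$-BMTS | decidable | decidable | r.e.-complete |
| $(k+1)$-BMTS | $k$-PMTS | decidable | decidable | r.e.-complete |

We leave open whether the least degree can be approximated within a constant factor, and whether it is computable when the given system is a plain MTS.

# Appendix: Proofs

A BMTS is *trimmed* if every state has an implementation and every transition occurs in an admissible set. A BMTS with non-empty semantics can be trimmed effectively. Delete the states without implementations, then the admissible sets mentioning them, and then the unused transitions. This preserves the semantics and does not raise the degree.

## A Modal Equivalence

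### A.1 Proof of Lemma 2.6

Number the $e$-successors of each state. The new states are tuples $(q_1,\dots,q_m)$, where $q_j$ is a state of $s_j$ or $\bot$. For $l\le k$, the $l$-th $e$-successor of a tuple consists of the $l$-th $e$-successors of its components, with $\bot$ where there is none. So the degree is at most $k$.

Take enough parameters to map the valuations onto $\{1,\dots,m\}$. Under a valuation mapped to $j$, a tuple has the admissible sets of $q_j$, with each transition replaced by the equally numbered transition of the tuple. It has no admissible set if $q_j=\bot$. Relating tuples with $q_j\neq\bot$ to their $j$-th components gives a modal refinement in both directions. ∎

### A.2 Proof of Lemma 3.2

In this proof, $\le_m$ and $\preceq$ treat representatives as states of the original system.

Every $e$-target of $M$ lies between a minimal and a maximal one, so $M\preceq M^\circ\preceq M$. Also, every admissible set lies $\preceq$-below a maximal one. Hence $\le_m$ is a refinement relation when read from core states to original states, and also when read from original states to core states. This gives $s^\circ\equiv_m s$.

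Now let $q$ be a representative with $q\equiv_m r$, where $r$ is a state of $t$. Let $M$ be maximal in $\mathrm{Tran}(q)$. There are $N\in\mathrm{Tran}(r)$ and $M'\in\mathrm{Tran}(q)$ with $M\preceq N\preceq M'$. Maximality gives $M'\preceq M$, so $N\preceq M$.

For a maximal $e$-target $q'$ of $M$, we thus find $e$-targets $r'$ of $N$ and $q''$ of $M$ with $q'\le_m r'\le_m q''$. By maximality, $q'\equiv_m r'$. Minimal targets are treated dually.

So each $e$-successor of $q$ in the core is equivalent to an $e$-successor of $r$. Distinct representatives are inequivalent, so $r$ has at least as many $e$-successors. Induction along the paths from $s^\circ$ gives $\deg(s^\circ)\le\deg(t)$. ∎

## B Deterministic Systems

For a BMTS $s$, let $H(s)$ be the set of pairs $(w,\Gamma)$ such that $w\in\Sigma^*$ leads from $s$ to a state having an admissible set whose actions are exactly $\Gamma$. For an implementation, these are its ready pairs.

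By (F1), $i\in[\![s]\!]$ implies $H(i)\subseteq H(s)$. If $s$ is deterministic, the converse follows from (F2). Thus
$$[\![s]\!]=\{i\mid H(i)\subseteq H(s)\}\qquad\text{for deterministic BMTS } s. \tag{$*$}$$

### B.1 Proof of Proposition 4.1

An empty semantics is a trivial case. Otherwise, de-parameterize and trim to obtain a BMTS $s$.

The deterministic hull $\mathcal D(s)$ is the subset construction. A set of states admits a set of actions if one of its members has an admissible set with exactly these actions. Hence $H(\mathcal D(s))=H(s)$, and $s\le_t\mathcal D(s)$.

For $M\in\mathrm{Tran}(s)$, let $s_M$ be a fresh state with transitions $M$, all required. Then $[\![s]\!]=\bigcup_M[\![s_M]\!]$ and $H(s)=\bigcup_M H(s_M)$.

Consider the labelled transition system whose states are all admissible sets, with $N\xrightarrow{e}N'$ whenever $(e,q)\in N$ and $N'\in\mathrm{Tran}(q)$ for some $q$. Let $i_M$ be its state $M$. Since $s$ is trimmed, $i_M\in[\![s_M]\!]$ and $H(i_M)=H(s_M)$.

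By $(*)$, the semantics of a deterministic BMTS contains $[\![\mathcal D(s_M)]\!]$ as soon as it contains $i_M$. It contains $[\![\mathcal D(s)]\!]$ as soon as it contains every $i_M$. Using (F3) and Lemma 2.6, we conclude:

- $s$ is thoroughly equivalent to a deterministic BMTS iff $\mathcal D(s)\le_t s$;
- $s$ is thoroughly equivalent to a deterministic PMTS iff $\mathcal D(s_M)\le_t s$ for all $M\in\mathrm{Tran}(s)$.

Both conditions are decidable. ∎

### B.2 Proof of Proposition 4.2

Let $s$ be a deterministic PMTS. We may assume $[\![s]\!]\neq\emptyset$. Write $s_e$ for its $e$-successor.

For a non-empty set $V$ of valuations, let $s_{e,V}$ be the deterministic BMTS on the graph of $s_e$ that admits, in each state, the sets admissible under all $\nu\in V$. By $(*)$, its semantics is $\bigcap_{\nu\in V}[\![s_e^\nu]\!]$.

A *candidate* is a BMTS with a fresh initial state whose transitions all have the form $(e,s_{e,V})$. There are finitely many candidates, and each can be tested for equivalence with $s$. It suffices to turn any trimmed BMTS $t\equiv_t s$ into an equivalent candidate of no larger degree.

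For $(e,q)\in T(t)$, the state $s_e$ exists because $t$ is trimmed. Put
$$V(e,q)=\{\nu\mid[\![q]\!]\subseteq[\![s_e^\nu]\!]\}.$$
Let $M\in\mathrm{Tran}(t)$. Build an implementation $i$ that has, for every $(e,q)\in M$ and every $\nu$, an $e$-child in $[\![q]\!]$, chosen outside $[\![s_e^\nu]\!]$ if possible. It matches $M$, so $i\in[\![s^\nu]\!]$ for some $\nu$. This $\nu$ belongs to $V(e,q)$ for all $(e,q)\in M$, and $s^\nu$ admits the set of actions of $M$. In particular, no $V(e,q)$ is empty.

Replace each $(e,q)\in M$ by $(e,s_{e,V(e,q)})$. The new set is matched by every implementation that matches $M$, and only by implementations of $s^\nu$. Doing this for all $M$ gives the required candidate. ∎

## C Undecidability

### C.1 Proof of Lemma 5.3

Whether two given automata define a solution is decidable, so the problem is r.e.

Let $I,J$ be regular sets of binary words, and let $\mathit{Step}$ be a regular set of pairs of equal length. Write $\Delta(K)=\{(u,u)\mid u\in K\}$ and put
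$$C_{11}=\Delta(I),\quad C_{10}=\Delta(\{0,1\}^*),\quad C_{00}=\Delta(J),\quad C_{01}=\Delta(J)\cup\mathit{Step}. \tag{4}$$

In any solution, $f=1$ on $I$ and $f=0$ on $J$. If $f(u)=1$ and $(u,v)\in\mathit{Step}$, then $g(v)=1$ by $C_{01}$, and so $f(v)=1$ by $C_{10}$. Thus there is no solution if $J$ is reachable from $I$. Otherwise, taking both $f$ and $g$ to be the indicator of the reachable set gives a solution.

Let $\mathcal T$ be a deterministic Turing machine with a one-way infinite tape. Encode its configurations on finite tapes by a binary block code. Let $I$ consist of the initial configurations on blank tapes of all lengths, and $J$ of the rejecting configurations. Let $\mathit{Step}$ consist of the moves that stay on the given tape.

If $\mathcal T$ rejects the empty input, there is no solution. If it accepts, $J$ is unreachable. The reachable set then consists of finitely many configurations padded with arbitrarily many blanks, together with finitely many on shorter tapes. So there is a regular solution.

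Now let $\mathcal H$ be any machine. By the recursion theorem, we can compute a machine $\mathcal T$ that runs two processes in parallel. One simulates $\mathcal H$, and the other searches for a regular solution of the clause system of $\mathcal T$ itself. The machine accepts if the simulation halts first, and rejects if the search succeeds first.

It cannot reject, since then no solution would exist. If $\mathcal H$ halts, $\mathcal T$ therefore accepts and a regular solution exists. If $\mathcal H$ does not halt, the search never succeeds, so no regular solution exists. This reduces the halting problem to ours. ∎

### C.2 Proof of Lemma 5.5

Take a deterministic automaton over $\{0,1\}$, with all states reachable, whose states determine $G$ and $F$. It is finite in the regular case, and may be the tree of all binary words otherwise. Write $q0,q1$ for the successors of $q$. Let $L_q$ be the class obtained by starting the scanner in $q$. We first show
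$$L_{q0}\cup L_{q1}=W. \tag{5}$$

Let $u$ lead to $q$, and take a run of some $i\in W$. If it is infinite, it is caught from both states. Otherwise its inner states give a binary word $v$. One of $u0v$ and $u1v$ is odd, so the run is caught from $q0$ or from $q1$. This proves (5).

Turn $q$ into a BMTS state as follows. Give it the transitions and admissible sets of the initial state for $F(q)$, and add the transitions $(a,q0)$ and $(a,q1)$. Also admit $\langle\lambda\rangle\cup N$ for every letter $\lambda$ and every non-empty $N\subseteq\{(a,q0),(a,q1)\}$ such that
$$\lambda\in G(q)\quad\text{or}\quad(a,q\,\xi(\lambda))\in N .$$
The degree is at most two.

To show $L_q\subseteq[\![q]\!]$, apply (F2) with $L_q$ for the states of the automaton and the semantics for all other states. A final $i\in L_q$ lies in $F(q)$ and so matches an admissible set.

For an inner $i\in L_q$ with letter $\lambda$, let $N$ contain $(a,q\beta)$ iff some $a$-child of $i$ lies in $L_{q\beta}$. By (5), $N$ is non-empty and $i$ matches $\langle\lambda\rangle\cup N$. If $\lambda\notin G(q)$, the tail of a caught run is caught from $q\,\xi(\lambda)$. Hence this set is admissible.

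Conversely, let $i\in[\![q]\!]$. If $i$ is inner, it has no transition under $b_1,\dots,b_4$, and each $a$-child implements $q0$ or $q1$. By induction along runs, $i\in W$. Furthermore, one of three cases holds:

- $i$ is final and lies in $F(q)$;
- $i$ is inner and its letter is an alarm;
- $i$ has an $a$-child in $[\![q\,\xi(\ell(i))]\!]$.

Follow the third case until one of the first two applies, and extend the path to a run if necessary. This gives a caught run, which is infinite if the first two cases never apply. Thus $i\in L_q$. ∎

### C.3 Proof of Lemma 5.9

Replacing $s$ by an equivalent 2-BMTS inside $s'$ proves one direction. For the other, let $t\equiv_t s'$ be a 2-PMTS.

For each $a$-successor $q$ of $t$ and each valuation $\nu$, choose $i_{q,\nu}\in[\![s]\!]$, outside $[\![q^\nu]\!]$ if possible. The implementation with $a$-transitions to all these and to $\mathbf 0$ lies in $[\![s']\!]$. So it matches some $M\in\mathrm{Tran}(t^\nu)$, for some $\nu$. This $M$ contains only $a$-transitions, and all its targets have implementations.

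Choosing one child from the semantics of each target of $M$ gives an implementation of $s'$. Every such choice therefore includes a member of $[\![s]\!]$ and a state without transitions. It follows that some target $q_1$ satisfies $[\![q_1^\nu]\!]\subseteq[\![s]\!]$, and some target $q_2$ has only implementations without transitions.

These two targets are distinct, so they are the only ones. The child $i_{q_1,\nu}$ has a transition, so it must implement $q_1^\nu$. By the choice of this child, $[\![q_1^\nu]\!]=[\![s]\!]$. Thus $q_1^\nu$ is the required 2-BMTS. ∎

### C.4 Proof of Lemma 5.10

A *marker* is an implementation bisimilar to $h$. Call an implementation $j$ *padded* if $j$ and all states reachable from it without entering a marker have no $\#$-transition and have an $e$-transition to a marker for each $e\in\Sigma$. Let $j^-$ be $j$ with the transitions into markers deleted.

Markers implement no original state of $s^+$, and padded implementations do not implement $h$. So (F1)–(F3) give
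$$[\![s^+]\!]=\{j\mid j\text{ is padded and }j^-\in[\![s]\!]\}.$$
Thus $s\equiv_t t$ implies $s^+\equiv_t t^+$, which proves one direction. We also see that $i^+\in[\![s^+]\!]$ iff $i\in[\![s]\!]$.

For the other direction, let $t$ be a $(k+1)$-BMTS with only padded implementations. We construct a $k$-BMTS $t^-$ over $\Sigma$ with
$$[\![t^-]\!]=\{i\mid i^+\in[\![t]\!]\}.$$
This proves the claim for BMTS. For PMTS, apply the construction to every instance and use Lemma 2.6.

The case $[\![t]\!]=\emptyset$ is trivial, so assume $t$ is trimmed. Call a state *pure* if all its implementations are markers. Call it *good* if it is not pure and each of its implementations is padded or a marker. The initial state is good.

Let $q$ be good, and let $M\in\mathrm{Tran}(q)$ have no $\#$-transition. At least one such $M$ exists, and every implementation matching it is padded. Any implementation of a target of $M$ occurs as a child of an implementation matching $M$. Hence every target of $M$ is good or pure.

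Moreover, $M$ has a pure $e$-target for each $e\in\Sigma$. Otherwise we could match $M$ with no $e$-transition to a marker. It follows that $q$ has at most $k$ good $e$-successors.

Let $t^-$ consist of the good states and the $\Sigma$-transitions between them, and write $q^-$ for $q$ in this system. A set $M'$ of its transitions is admissible at $q^-$ if there is a $\#$-free $M\in\mathrm{Tran}(q)$ such that $M'\subseteq M$ and $h$ implements every target of $M\setminus M'$. The degree of $t^-$ is at most $k$.

Suppose $q$ is good and $i^+$ matches $M\in\mathrm{Tran}(q)$. Let $M'$ consist of those $(e,r)\in M$ for which $i$ has an $e$-child $j$ with $j^+\in[\![r]\!]$. These targets are good, and the remaining elements of $M$ are matched by $h$. So $M'$ is admissible, and $i$ matches it with respect to the classes $\{j\mid j^+\in[\![r]\!]\}$. By (F2), $i^+\in[\![q]\!]$ implies $i\in[\![q^-]\!]$.

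Conversely, suppose $i$ matches a set $M'\in\mathrm{Tran}(q^-)$ obtained from $M$. Put $L_r=[\![r]\!]\cup\{j^+\mid j\in[\![r^-]\!]\}$ for good $r$, and $L_r=[\![r]\!]$ otherwise. Then $i^+$ matches $M$ with respect to $(L_r)$: its transitions to $h$ are matched by the pure targets, and they in turn match the elements of $M\setminus M'$. By (F2), $i\in[\![q^-]\!]$ implies $i^+\in[\![q]\!]$. ∎
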